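\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{invariant}{Invariant}

\title{The Critical Batch Size of Approximately Exact Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how large a minibatch must be before stochastic gradient descent can safely choose its steps by minimizing the minibatch objective along the search line. We consider finite sums whose terms are $m$-strongly convex with $L$-Lipschitz gradients, and write $\kappa=L/m$. Our results hold for every line search that returns between a constant fraction of the exact step and the exact step itself. This includes exact line search and the approximately exact line search (AELS) of Fridovich-Keil and Recht. The dimension-free threshold is $\kappa^{3/2}$. With minibatches of size $\kappa^{3/2}$ times a logarithm, every such method converges linearly in expectation, at the order of its deterministic rate, to a neighborhood of the minimizer. Under interpolation it converges to the minimizer. For large $\kappa$ and every batch size up to $\kappa^{3/2}/\operatorname{polylog}\kappa$, we construct an interpolating problem on which the expected error of every such method grows exponentially over a prescribed horizon, in dimension proportional to that horizon. We also show that these line searches can amplify the error due to sampling noise by a factor of $\sqrt\kappa$, and above the threshold by no more, again up to logarithms.
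\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the finite-sum problem
\begin{align}
\min_{x\in\R^n} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{align}
where every $f_i$ is $m$-strongly convex with $L$-Lipschitz gradient. Algorithm~\ref{alg:sgd} is perhaps the most direct way to remove the learning rate from stochastic gradient descent (SGD): draw a minibatch, and let a line search on that minibatch decide how far to move.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$x_0$, batch size $b$}
\For{$k=0,1,2,\dots$}{
draw a minibatch $B_k$ of $b$ independent uniform indices\;
$g_k\gets\nabla f_{B_k}(x_k)$, where $f_{B_k}=\frac1b\sum_{i\in B_k}f_i$\;
$t_k\gets\text{LineSearch}(f_{B_k},x_k,-g_k)$\;
$x_{k+1}\gets x_k-t_kg_k$\;
}
\caption{Minibatch Descent with Line Search}
\label{alg:sgd}
\end{algorithm}

Fridovich-Keil and Recht \cite{aels} introduced \emph{approximately exact line search} (AELS), which uses comparisons of function values to find a step within a constant fraction of the exact one. They proved that deterministic gradient descent with AELS gains a digit every $O(\kappa)$ iterations, where $\kappa=L/m$. They also reported that Algorithm~\ref{alg:sgd} with AELS beat Armijo and Wolfe searches on logistic regression over a wide range of batch sizes. They warned that very small minibatches can oscillate on adversarial data, suggested larger minibatches as one remedy, and asked for a theory of the stochastic case.

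The difficulty is that an approximately exact step is long precisely when the minibatch objective is flat along the line, and along a flat line a small sampling error can reverse the slope. Nothing in the rule ties the length of the step to the size of the decrease, as the Armijo condition does.

We give a worst-case theory with matching upper and lower bounds, up to logarithms. It has three parts, each valid for every line search with the AELS guarantee (Definition~\ref{def:exact}).
\begin{enumerate}
\item If $b\gtrsim\kappa^{3/2}\log b$, the expected error decreases at the deterministic rate $1-\Omega(1/\kappa)$ until it reaches a noise floor (Theorem~\ref{thm:upper}). The floor is zero under interpolation, that is, when all the $f_i$ share a minimizer. The bound does not depend on the dimension.
\item If $\kappa$ is large and $b\le\kappa^{3/2}/\operatorname{polylog}\kappa$, the error can grow exponentially even under interpolation (Theorem~\ref{thm:lower}). One problem defeats all of these line searches at once. Its dimension is proportional to the number of iterations, so it rules out every dimension-free convergence guarantee in expectation.
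\item The worst-case noise floor is about $\sqrt\kappa$ times the standard bound for SGD with step size $1/(2L)$ (Theorems~\ref{thm:upper} and~\ref{thm:floor}).
\end{enumerate}
Larger minibatches are therefore a cure, but the size required is superlinear in $\kappa$. Neither refining the search nor shortening or randomizing the step by a constant factor changes the exponent. By contrast, Armijo backtracking converges under interpolation with $b=1$ \cite{vaswani}.

\subsection{Outline}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:class} defines the line searches we cover, and Section~\ref{sec:prelim} collects three tools. The theorems are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} describes what remains open.

\section{Related work}
\label{sec:related}

\paragraph{Step size schedules}
SGD with the constant step $1/(2L)$ converges linearly, for every batch size, to an error of order $\sigma^2/(mb)$, where $\sigma$ bounds the component gradients at the minimizer \cite{gower}. This is our baseline. It requires knowledge of $L$.

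\paragraph{Armijo condition methods}
Vaswani et al.\ \cite{vaswani} prove that backtracking on the current minibatch, with Armijo constant $1/2$, converges linearly under interpolation. Loizou et al.\ \cite{loizou} obtain similar guarantees for a stochastic Polyak step. Recent work treats tail behavior \cite{galli} and momentum \cite{zhang} for such rules. The argument of \cite{vaswani} uses the Armijo condition to show that no step increases the distance to the minimizer. Exact and approximately exact steps do not have this property.

\paragraph{Sampling control methods}
Another approach adjusts the sample size until the estimates meet accuracy requirements relative to the current gradient and step \cite{byrd,paquette}; see \cite{berahas} for a recent account. These methods keep control of the step size. We instead fix the batch size and leave the step entirely to the line search.

\paragraph{Exact and bracketing methods}
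De Klerk, Glineur and Taylor \cite{deklerk} give tight rates for exact line search along exact or noisy gradient directions, when the search is performed on the true objective. Approximate minimization of the \emph{minibatch} objective has performed well in experiments \cite{aels,mutschler}. We know of no earlier result that identifies the batch size it needs on general smooth, strongly convex sums.

\paragraph{Proof techniques}
Our upper bound uses a blockwise form of the leave-one-out argument from algorithmic stability \cite{bousquet}. Our lower bound starts from the smoothed maximum of a chain of functions, as in \cite{ny,guzman}. Those chains only slow a method down. The new ingredient is a mechanism that repeatedly converts sampling noise in one fixed direction into an increase of the objective.

\section{Line searches considered}
\label{sec:class}

\begin{definition}
\label{def:exact}
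Fix $\theta\in(0,1]$, and let $t_*$ minimize $t\mapsto f_{B_k}(x_k-tg_k)$. A line search is \emph{$\theta$-exact} if it always returns $t_k\in[\theta t_*,t_*]$. If $g_k=0$ we set $t_*=1/L$.
\end{definition}

Exact line search is $1$-exact. AELS with adjustment factor $\beta$ is $\beta^2$-exact for every initial step size \cite[Invariant 1]{aels}. Within the interval, the choice of $t_k$ may be random and may depend on the past, on the current minibatch, and even on $f$. Each minibatch is independent of everything that precedes it.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\norm{\cdot}$ is the Euclidean norm, $y_+=\max(y,0)$, and logarithms are natural.
\item $L$-smooth means having an $L$-Lipschitz gradient.
\item $x_*$ is the minimizer of $f$, and $f_*=f(x_*)$.
\item $\sigma=\max_i\norm{\nabla f_i(x_*)}$. Interpolation means $\sigma=0$.
\item $M(x)=f(x)-f_*+\sigma^2/(2L)$.
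\item Constants $C$, and those implied by $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\theta$.
\end{itemize}

\subsection{Minibatch approximation}

We use Bernstein's inequality in Hilbert space \cite{pinelis}. If $Z_1,\dots,Z_p$ are independent, have mean zero, and satisfy $\norm{Z_i}\le U$ and $\E\norm{Z_i}^2\le V$, then with probability at least $1-2e^{-\lambda}$,
\begin{align}
\label{eq:bernstein}
\norm[\Big]{\frac1p\sum_iZ_i}\le\sqrt{\frac{2V\lambda}{p}}+\frac{2U\lambda}{3p}.
\end{align}

\begin{lemma}
\label{lem:sample}
Fix $x$ and $y$, and let $\bar M=\max(M(x),M(y))$. Let $B$ be a minibatch of size $p\ge\kappa\lambda$, and put $e=f-f_B$. With probability at least $1-6e^{-\lambda}$,
\begin{align*}
\norm{\nabla e(x)}\le6\sqrt{\frac{\lambda LM(x)}{p}},\quad
\norm{\nabla e(y)}\le6\sqrt{\frac{\lambda L\bar M}{p}},\quad
|e(y)-e(x)|\le6\norm{y-x}\sqrt{\frac{\lambda L\bar M}{p}}.
\end{align*}
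\end{lemma}
\begin{proof}
Smoothness and convexity give $\frac1N\sum_i\norm{\nabla f_i(x)-\nabla f_i(x_*)}^2\le2L(f(x)-f_*)$. Also $\norm{\nabla f_i(x)}\le\sigma+L\norm{x-x_*}$. Hence
\begin{align}
\label{eq:moments}
\frac1N\sum_i\norm{\nabla f_i(x)}^2\le4LM(x),\qquad\max_i\norm{\nabla f_i(x)}^2\le4\kappa LM(x).
\end{align}
Apply \eqref{eq:bernstein} with $V=4LM(x)$ and $U=2\sqrt{\kappa V}$. Since $p\ge\kappa\lambda$, its right side is at most $3\sqrt{V\lambda/p}$. This proves the first bound, and the second is the same argument at $y$. By convexity, $M\le\bar M$ on the segment from $x$ to $y$. Integrating along it, the scalars $(f_i(y)-f_i(x))/\norm{y-x}$ obey both bounds in \eqref{eq:moments} with $\bar M$. This gives the third bound.
\end{proof}

\subsection{Function properties}

\begin{lemma}
\label{lem:step}
Let $t$ be a $\theta$-exact step from $x$, with $g=\nabla f_B(x)$, and let $D=f_B(x)-f_B(x-tg)$. Then
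\begin{align*}
\frac\theta L\le t\le\frac1m,\qquad D\ge\frac m2t^2\norm g^2,\qquad D\ge\frac{\theta}{2L}\norm g^2.
\end{align*}
\end{lemma}
\begin{proof}
The derivative along the line starts at $-\norm g^2$ and increases at a rate between $m\norm g^2$ and $L\norm g^2$, so $t_*\in[1/L,1/m]$. The derivative at $t$ is nonpositive, so strong convexity gives the second claim. By convexity, $D$ is at least $\theta$ times the exact decrease, which is at least $\norm g^2/(2L)$.
\end{proof}

The next lemma smooths a maximum without changing it where one function leads by a margin. It is a variant of smooth convex interpolation \cite{taylor}, proved with the double envelope of Lasry and Lions \cite{lasry}.

\begin{lemma}
\label{lem:glue}
Let $\{h_j\}$ be finitely many convex, $\bar L/2$-smooth functions. There is a convex, $\bar L$-smooth function $F\ge\max_jh_j$ such that $F(x)=h_k(x)$ and $\nabla F(x)=\nabla h_k(x)$ whenever
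\begin{align}
\label{eq:lead}
h_k(x)-h_j(x)\ge\frac1{\bar L}\norm{\nabla h_k(x)-\nabla h_j(x)}^2\quad\text{for all }j.
\end{align}
\end{lemma}
\begin{proof}
The functions $\tilde h_j(y)=\sup_d\{h_j(y+d)-\frac{\bar L}2\norm d^2\}$ are finite and convex. Let
$F(x)=\min_y\{\max_j\tilde h_j(y)+\frac{\bar L}2\norm{x-y}^2\}$.
This Moreau envelope is convex and $\bar L$-smooth, and $F\ge h_j$ by construction. Suppose \eqref{eq:lead} holds. Put $g_j=\nabla h_j(x)$ and $y=x-g_k/\bar L$. Smoothness of $h_j$ gives
\begin{align*}
\tilde h_j(y)+\frac{\norm{g_k}^2}{2\bar L}
\le h_j(x)+\sup_d\Big\{(g_j-g_k)^Td-\frac{\bar L}4\norm d^2\Big\}
=h_j(x)+\frac{\norm{g_j-g_k}^2}{\bar L}\le h_k(x).
\end{align*}
So $F(x)=h_k(x)$. The gradients agree because $F-h_k$ is minimized at $x$.
\end{proof}

\section{Theoretical results}
\label{sec:theory}

\subsection{Convergence with large minibatches}

\begin{theorem}
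\label{thm:upper}
For every $\theta\in(0,1]$ there is a constant $C$ with the following property. Let every $f_i$ be $m$-strongly convex and $L$-smooth, and let $b\ge2$ satisfy $b\ge C\kappa^{3/2}\log b$. Then Algorithm~\ref{alg:sgd} with any $\theta$-exact line search satisfies, for all $k$,
\begin{align}
\label{eq:rate}
\E[f(x_k)-f_*]\le\frac32\Big(1-\frac{\theta}{8\kappa}\Big)^k(f(x_0)-f_*)+C\sqrt\kappa\,\frac{\sigma^2\log b}{mb}.
\end{align}
\end{theorem}

For AELS the contraction factor is $1-\beta^2/(8\kappa)$. The deterministic factor in \cite{aels} is about $1-\beta^2/(2\kappa)$ for large $\kappa$. As in the deterministic case, the initial step size plays no role and the steps need no cap.

\subsection{Divergence with smaller minibatches}

\begin{theorem}
\label{thm:lower}
For every $\theta\in(0,1]$ there is a $\kappa_0$ with the following property. Let $\kappa=L/m\ge\kappa_0$, let
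\begin{align*}
1\le b\le\frac{\kappa^{3/2}}{(\log\kappa)^{150}},
\end{align*}
and let $E\ge1$ be an integer. There are a positive integer $P\le\sqrt\kappa$, depending only on $\kappa$, an interpolating finite sum of $m$-strongly convex, $L$-smooth functions in dimension at most $2(E+2)P$, and a point $x_0\ne x_*$, such that the following holds. For every $\theta$-exact line search and every $a\in\{1,\dots,E\}$,
\begin{align*}
f(x_{aP})-f_*\ge4^a(f(x_0)-f_*)\quad\text{with probability at least }(1-\kappa^{-10})^a.
\end{align*}
In particular, $\E[f(x_{aP})-f_*]\ge3^a(f(x_0)-f_*)$.
\end{theorem}

The growth is the typical behavior for at least $\kappa^9$ iterations, if $E$ is that large. The sum contains only three distinct functions, and replicating its terms makes $N$ as large as we like. We have not optimized $\kappa_0$ or the power of the logarithm.

The same construction shows that the factor $\sqrt\kappa$ in \eqref{eq:rate} cannot be replaced by a smaller power of $\kappa$, however large the minibatches are.

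\begin{theorem}
\label{thm:floor}
Let $\theta$, $\kappa\ge\kappa_0$ and $P$ be as in Theorem~\ref{thm:lower}. For every $b\ge1$ there are a finite sum of $m$-strongly convex, $L$-smooth functions in dimension at most $6P$, with $\sigma>0$, and a point $x_0$, such that the following holds. For every $\theta$-exact line search, with probability at least $1-\kappa^{-10}$,
\begin{align*}
f(x_P)-f_*\ge\max\Big\{(\log\kappa)(f(x_0)-f_*),\ \frac{\sqrt\kappa}{(\log\kappa)^{150}}\cdot\frac{\sigma^2}{mb}\Big\}.
\end{align*}
\end{theorem}

\paragraph{Comparison with quadratics}
The divergence cannot be seen on quadratics. Under interpolation, let $f_B$ have Hessian $A$ and put $e=x-x_*$. Cauchy--Schwarz gives $t_*\norm g^2=(e^TA^2e)^2/(e^TA^3e)\le e^TAe$. Hence $\norm{e-tg}^2\le\norm e^2-te^TAe\le(1-\theta/\kappa)\norm e^2$ for every batch size.

\paragraph{Comparison with experiments}
Theorem~\ref{thm:lower} does not concern logistic regression, so it does not contradict the experiments of \cite{aels}. It does show that a dimension-free explanation of their small-batch results must use more than smoothness, strong convexity and the accuracy of the line search.

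\section{Proofs of theoretical results}
\label{sec:proofs}

\subsection{Convergence with large minibatches}

Translating and scaling, we take $x_*=0$, $f_*=0$, $m=1$ and $L=\kappa$. Put
\begin{align*}
\lambda=12\log b,\qquad\epsilon=\lambda\kappa^{3/2}/b.
\end{align*}
By choosing the constant in Theorem~\ref{thm:upper} large, we may assume that $\epsilon$ is small and that $b\ge1/\theta$. Every step then lies in $[b^{-2},1]$, by Lemma~\ref{lem:step}.

The line search sees the decrease of $f_B$, and we need the decrease of $f$. The search line depends on the minibatch, so Lemma~\ref{lem:sample} does not apply directly. We restore independence by leaving out one group of samples at a time, with smaller groups for longer steps.

\begin{lemma}
\label{lem:uniform}
Fix $x$, and let $g=\nabla f_B(x)$ and $e=f-f_B$. With probability at least $1-6b^{-6}$, we have $\norm{\nabla e(x)}^2\le36\epsilon M(x)$, and simultaneously for all $t\in[b^{-2},1]$,
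\begin{align}
\label{eq:uniform}
e(y)-e(x)\le C\Big(s\sqrt{\epsilon\bar t\hat M}+\epsilon t\hat M\Big).
\end{align}
Here $y=x-tg$, $s=t\norm g$, $\bar t=\max(t,\kappa^{-1/2})$ and $\hat M=M(x)+M(y)$.
\end{lemma}
\begin{proof}
First fix $t\in(0,1]$. Split the $b$ sample positions into groups $B_j$ whose sizes satisfy
\begin{align*}
\frac{b}{\sqrt\kappa\,\bar t}\le b_j\le\frac{4b}{\sqrt\kappa\,\bar t}.
\end{align*}
This is possible because the left side lies in $[1,b]$. Note that $b_j\ge b/\sqrt\kappa\ge\kappa\lambda$. Let $e_j=f-f_{B_j}$, so that $e=\sum_j(b_j/b)e_j$. The point
\begin{align*}
y_j=x-t\Big(\nabla f(x)-\sum_{i\ne j}\frac{b_i}b\nabla e_i(x)\Big)
\end{align*}
is independent of $B_j$. We may therefore apply Lemma~\ref{lem:sample} to $B_j$, $x$ and $y_j$, conditionally on the other groups. Suppose that its conclusion holds for every $j$.

The distance $\delta_j=\norm{y-y_j}$ is at most $6t\sqrt{\lambda\kappa b_jM(x)}/b$, so $\kappa\delta_j^2\le144\epsilon tM(x)$. Smoothness gives $f(y_j)\le2f(y)+\kappa\delta_j^2$, and hence $M(y_j)\le C\hat M$. Let $\nu_j=6\sqrt{\lambda\kappa\max(M(x),M(y_j))/b_j}$. Then $\nu_j^2\le C\epsilon\bar t\hat M$ and $\nu_j\delta_j\le C\epsilon t\hat M$. Smoothness of $f$ and convexity of $f_{B_j}$ give
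\begin{align*}
e_j(y)-e_j(x)&\le e_j(y_j)-e_j(x)+\norm{\nabla e_j(y_j)}\delta_j+\frac\kappa2\delta_j^2\\
&\le\nu_j(s+2\delta_j)+\frac\kappa2\delta_j^2.
\end{align*}
Averaging over the groups proves \eqref{eq:uniform} for this $t$.

Now take a union bound over the positive multiples of $b^{-5}$ in $(0,1]$, with at most $b$ groups for each. The failure probability is at most $6b^6e^{-\lambda}=6b^{-6}$. At the smallest grid point there is a single group, which gives the bound on $\norm{\nabla e(x)}$.

For any other $t\in[b^{-2},1]$, round down to the grid. On the segment from $x$ to $y$ we have $M\le\hat M$. So the right side of \eqref{eq:uniform} at the grid point is at most twice its value at $t$. By \eqref{eq:moments}, both $\nabla f$ and $\nabla f_B$ have norm at most $2\kappa\sqrt{\hat M}$ on this segment. Rounding therefore changes the left side by at most $8\kappa^2b^{-5}\hat M\le8\epsilon t\hat M$.
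\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the potential $\Phi(x)=f(x)+\frac14\norm x^2$, which satisfies $f\le\Phi\le\frac32f$. Consider a step from $x$ to $y$ on the event of Lemma~\ref{lem:uniform}, and let $D=f_B(x)-f_B(y)$.

Lemma~\ref{lem:step} gives $s^2\le2D$ and $\norm g^2/\kappa\le2D/\theta$. If $\bar t=t$, then $s^2\bar t\le2tD$. Otherwise
\begin{align*}
s^2\bar t=t\cdot s\cdot\frac{\norm g}{\sqrt\kappa}\le\frac{2tD}{\sqrt\theta}.
\end{align*}
In both cases \eqref{eq:uniform} and the arithmetic--geometric mean inequality give $e(y)-e(x)\le D/2+C\epsilon t\hat M$. Therefore
\begin{align*}
\Phi(y)-\Phi(x)=-D+e(y)-e(x)-\frac t2g^Tx+\frac{s^2}4\le-\frac t2g^Tx+C\epsilon t\hat M.
\end{align*}
By strong convexity,
\begin{align*}
g^Tx\ge f(x)+\tfrac12\norm x^2-\norm{\nabla e(x)}\norm x\ge\Phi(x)-36\epsilon M(x).
\end{align*}
So for some constant $C_1$,
\begin{align*}
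\Phi(y)\le(1-t/2)\Phi(x)+C_1\epsilon t\big(\Phi(x)+\Phi(y)+\sigma^2/\kappa\big).
\end{align*}
Take $\epsilon\le1/(16C_1)$ and set $R=8C_1\epsilon\sigma^2/\kappa$. Since $t\le1$, rearranging gives $\Phi(y)-R\le(1-t/4)(\Phi(x)-R)$. Since $t\ge\theta/\kappa$, the function $\Psi=(\Phi-R)_+$ satisfies
\begin{align*}
\Psi(y)\le\Big(1-\frac\theta{4\kappa}\Big)\Psi(x).
\end{align*}

Off the event, we still have $\norm y\le\norm x+\norm g\le4\kappa\sqrt{M(x)}$ by \eqref{eq:moments}. Hence $\Psi(y)\le\kappa\norm y^2\le16b^2M(x)$. Combining the two cases,
\begin{align*}
\E\Psi(y)\le\Big(1-\frac\theta{4\kappa}\Big)\Psi(x)+\frac{96}{b^4}\Big(\Psi(x)+R+\frac{\sigma^2}\kappa\Big).
\end{align*}
We may assume that $96b^{-4}\le\theta/(8\kappa)$. Iterating gives
\begin{align*}
\E f(x_k)\le\E\Psi(x_k)+R\le\Big(1-\frac\theta{8\kappa}\Big)^k\Phi(x_0)+2R+\frac{C\sigma^2}{b^4}.
\end{align*}
Since $R=O(\sqrt\kappa\,\sigma^2\log b/b)$, undoing the scaling gives \eqref{eq:rate}.
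\end{proof}

\subsection{Divergence with smaller minibatches}

We first describe the idea. The objective is a smoothed maximum with one piece per iteration. Piece $k$ has a very large gradient along its own coordinate, which we call a clock. Almost immediately along the search line, piece $k+1$ takes over and the line becomes nearly flat. Each search thus moves a fresh clock a substantial distance, with a step size so small that the old clocks barely move.

Every such step lowers the common level of the pieces slightly. Occasional \emph{harvesting} steps more than repay this loss. Their lines slope gently uphill for $f$, but they also move a noisy coordinate $w$, and with constant probability the minibatch mistakes the slope for a descent.

The obstacle is that a harvesting piece is very sensitive to $w$, whose value depends on all earlier noise and on the choices of the line search. We handle this with \emph{tracking} steps, which copy the current value of $w$ into fresh coordinates. Each removes a constant fraction of the copying error, whichever $\theta$-exact step is taken. Finally, the clocks moved during one epoch generate the noise for the next epoch, which runs at twice the scale.

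Throughout, $o(\cdot)$ refers to $\kappa\to\infty$ with $\theta$ fixed. All estimates are uniform in $b$, $E$ and the iteration.

\paragraph{Parameters and coordinates}
Multiplying the objective by a constant does not change the possible iterates, so we may choose $m$. Set
\begin{gather*}
\Lambda=\lceil\log^2\kappa\rceil,\quad W=\Lambda^{-1},\quad\omega=\Lambda^{-10},\quad\mu=\Lambda^9,\quad m=\Lambda^{-20},\quad L=\kappa m,\\
T=2\Big\lfloor\frac{\sqrt\kappa}{64\Lambda^{21}}\Big\rfloor,\qquad P=(\Lambda+1)T,\qquad G=\Lambda^{10}P.
\end{gather*}
Then $64G^2\le L/4$, and $T$, $P$ and $G$ eventually exceed every fixed power of $\Lambda$.

For $0\le a\le E+1$, \emph{epoch} $a$ consists of the indices $(a-1)P\le k<aP$. These indices have scale $\rho_k=2^a$. Each epoch is divided into $T$ \emph{cycles}, and each cycle consists of $\Lambda$ tracking indices followed by one harvesting index. The sign $\varsigma_k\in\{\pm1\}$ is constant on a cycle and alternates between cycles. Epoch $0$ only serves to define $x_0$.

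The coordinates are a clock $c_k$ for every index, a tracker $u_k$ for every tracking index $k\ge0$, and a noise coordinate $w_a$ for every epoch $a\ge1$. There are at most $2(E+2)P$ of them. We write $\mathbf c_a$ for the vector of clocks of the tracking indices in epoch $a$.

\paragraph{The objective}
Define convex functions $\varphi_k$ and $H$, vanishing at $0$, by
\begin{align*}
\varphi_k'(y)=\min\{\max(y-1,-1),\alpha_k\},\qquad H'(y)=\min(y_+,4W).
\end{align*}
Here $\alpha_k=1$ for tracking indices and $\alpha_k=\Lambda^{-5}$ for harvesting indices. Note that $-\frac12\le\varphi_k(y)\le\alpha_ky$ for $y\ge0$. For $k\ge0$ in epoch $a$, define the \emph{level} and the \emph{residual}
\begin{align*}
\ell_k(x)=\sum_{j<k}\rho_j^2\varphi_j(c_j/\rho_j)-\sum_{0\le j\le k}\rho_j^2,\qquad
r_k(x)=2W\rho_k+\varsigma_kw_a-\sum_ju_j,
\end{align*}
where the last sum runs over the indices $j<k$ in the cycle of $k$. The pieces are
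\begin{align*}
h_k=\ell_k-G\rho_kc_k+q_k,\qquad
q_k=\begin{cases}\frac14\rho_k^2H\big((r_k-Gu_k)/\rho_k\big)&k\text{ tracking},\\[2pt]-\omega G\rho_kr_k&k\text{ harvesting}.\end{cases}
\end{align*}
Each $h_k$ is convex and $G^2$-smooth. Since $\sum_{j\le k}\rho_j^2\le2P\rho_k^2$, we have $\norm{\nabla\ell_k}\le\sqrt{2P}\rho_k$ and $\norm{\nabla h_k}\le2G\rho_k$ everywhere.

Apply Lemma~\ref{lem:glue} with $\bar L=64G^2$ to these pieces together with the zero function, to which we assign scale $0$. Call the result $F$. By the gradient bounds, condition \eqref{eq:lead} holds as soon as
\begin{align}
\label{eq:margin}
h_k(x)-h_j(x)\ge\tfrac14\max(\rho_j,\rho_k)^2\quad\text{for all other pieces }h_j.
\end{align}
At the origin, $h_j\le-\rho_j^2/2$ for every $j\ge0$. So the zero function leads there, and $F(0)=0$ and $\nabla F(0)=0$.

Let $\Pi_\pm$ be the projection onto the cone $\{(\mathbf c,w):\norm{\mathbf c}\le\pm w\}$, and set
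\begin{align*}
J=\min(b,\lfloor\Lambda^{-52}P\rfloor),\qquad K=\frac{\Lambda^6b}{\sqrt{PJ}},\qquad
R_\pm(x)=\frac K2\sum_{a\ge1}\norm{\Pi_\pm(\mathbf c_{a-1},w_a)}^2.
\end{align*}
The functions $R_\pm$ are convex, $K$-smooth and minimized at $0$. We have $KJ/b\le m$, so $K\le m$ if $J=b$. Otherwise $K\le2\Lambda^{32}b/P=O(\Lambda^{-3}L)$, because $b=O(\kappa^{3/2}\Lambda^{-75})$. This is the only use of the upper bound on $b$.

Take $N=2b$ and
\begin{align}
\label{eq:components}
f_i(x)=F(x)+\frac m2\norm x^2+\frac\mu2\sum_aw_a^2+R_i(x),
\end{align}
where $R_i=R_+$ for $J$ indices, $R_i=R_-$ for $J$ indices, and $R_i=0$ for the rest. Each $f_i$ is $m$-strongly convex and $L$-smooth, with minimum value $0$ at the origin.

\paragraph{The minibatches}
Let $N_\pm$ count the copies of $R_\pm$ in a minibatch, and put $\xi=(N_+-N_-)/\sqrt J$. Call the minibatch \emph{tame} if $|\xi|\le\Lambda$ and $N_++N_-\le\Lambda J$. Since $J\ge1$, the Bernstein and Chernoff bounds show that it is tame with probability at least $1-3e^{-\Lambda}$. The variable $\xi$ is symmetric, with $\E\xi^2=1$ and $\E\xi^4\le4$. The Paley--Zygmund inequality gives
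\begin{align}
\label{eq:pz}
\Pr(\xi\ge\tfrac12)=\Pr(\xi\le-\tfrac12)\ge\tfrac1{16}.
\end{align}

If $|w|<\norm{\mathbf c}$, then $\Pi_\pm(\mathbf c,w)=\frac12(\norm{\mathbf c}\pm w)(\mathbf c/\norm{\mathbf c},\pm1)$. Otherwise one projection is $(\mathbf c,w)$ and the other is $0$. The gradient of $\frac12\norm{\Pi_\pm}^2$ is $\Pi_\pm$. So for a tame minibatch, $S=f_B-F$ has the following two properties at every point.
\begin{enumerate}
\item[(S1)] The partial derivative of $S$ in a clock or tracker equals that coordinate times a number in $[0,2\Lambda m]$.
\item[(S2)] $\partial S/\partial w_a=\mu'w_a+\zeta_a$, where $\mu'\in[\mu,\mu+1]$ and
$\zeta_a=\frac{\Lambda^6\xi}{2\sqrt P}\max(\norm{\mathbf c_{a-1}},|w_a|)$.
\end{enumerate}

\paragraph{The invariant}
The iterates will satisfy the following conditions.

\begin{invariant}
Let $k\ge0$ lie in epoch $a$, at position $i\in\{0,\dots,\Lambda\}$ of its cycle. A point is \emph{admissible for $k$} if:
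\begin{enumerate}
\item[(A1)] $c_j=0$ and $u_j=0$ for $j\ge k$, and $w_{a'}=0$ for $a'\ge a+2$;
\item[(A2)] for $j<k$, the ratio $c_j/\rho_j$ lies in $[\theta/2,2]$ if $j$ is tracking and in $[\theta/2,\Lambda^9]$ if $j$ is harvesting;
\item[(A3)] $|w_{a'}|\le2^{a'}W/3$ for all $a'$, $|u_j|\le4W\rho_j$ for all $j$, and $|u_j|\le(2W+i/G)\rho_j$ for $j$ in the cycle of $k$;
\item[(A4)] $-i\Lambda^8/G\le r_k/\rho_k\le3W(1-\theta/8)^i+i\Lambda^8/G$.
\end{enumerate}
It is \emph{centered for $k$} if $-W/4-3\omega\le\varsigma_kw_a/\rho_k\le W/4$ and $|w_{a+1}|\le2^{a+1}W/8$. Conditions on coordinates that do not exist are void.
\end{invariant}

For $i=0$, condition (A4) follows from (A3). Since $\Lambda\ge\log^2\kappa$ and $G\le\sqrt\kappa$, condition (A4) implies
\begin{align}
\label{eq:locked}
|r_k|\le2\Lambda^9\rho_k/G\quad\text{when }i\ge\Lambda-1.
\end{align}
For a tame minibatch at an admissible point, (S2) and (A1)--(A3) give
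\begin{align}
\label{eq:noise}
|\zeta_{a'}|\le\Lambda^72^{a'}\ \text{ for all }a',\qquad
\zeta_{a'}=\chi_{a'}\Lambda^62^{a'}\xi\ \text{ with }\chi_{a'}\in\Big[\frac\theta{10},\frac12\Big]\ \text{ for }1\le a'\le a.
\end{align}

\begin{lemma}
\label{lem:active}
If $x$ is admissible for $k$ and $\ell_k(x)\ge\rho_k^2$, then $\nabla F(x)=\nabla h_k(x)$ and $F(x)=h_k(x)=\ell_k(x)+o(\rho_k^2)$.
\end{lemma}
\begin{proof}
We verify \eqref{eq:margin}. First let $j\ge k$. If $j$ is tracking, then $u_j=0$ and $r_j\le4W\rho_j$, so $0\le q_j\le2W^2\rho_j^2$. If $j$ is harvesting and lies in a later cycle, then $r_j>0$, so $q_j<0$. If $j$ is the harvesting index of the current cycle, then $r_j=r_k$, and (A4) gives $q_j\le\rho_j^2/\Lambda$. If $k$ itself is harvesting, \eqref{eq:locked} gives $|q_k|\le2\rho_k^2/\Lambda$.

It follows that $h_k=\ell_k+o(\rho_k^2)$, and that $h_k-h_j\ge(1-o(1))\rho_j^2$ for $j>k$.

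Now let $0\le j<k$. By (A2), $\ell_j\le2P\Lambda^4\rho_j^2=o(G\rho_j^2)$. By (A3), $r_j=O(\rho_j)$. The term $q_j$ is at most $W\rho_j(|r_j|+G|u_j|)$ or $\omega G\rho_j|r_j|$, according to its type, and both are $o(G\rho_j^2)$. Since $G\rho_jc_j\ge\theta G\rho_j^2/2$, we get $h_j\le0$. Thus $h_k$ leads these pieces, and the zero function, by at least $(1-o(1))\rho_k^2$.
\end{proof}

\begin{lemma}
\label{lem:onestep}
Let $0\le k<EP$ lie in epoch $a$, and write $\rho=\rho_k$ and $\varsigma=\varsigma_k$. Suppose that $x$ is admissible and centered for $k$, that $\ell_k(x)\ge P\rho^2$, and that the minibatch is tame. Let $x^+$ be the result of any $\theta$-exact step. Let $v$ and $v^+$ be the values of $\varsigma w_a/\rho$ at $x$ and $x^+$.
\begin{enumerate}
\item[(a)] The point $x^+$ is admissible and centered for $k+1$, and $\ell_{k+1}(x^+)\ge\ell_k(x)-\rho_{k+1}^2-\rho^2$.
\item[(b)] If $k$ is tracking, then $|v^+-v|\le\Lambda^8/G$. If $k$ is harvesting, then $v^+\ge v+\theta\omega/4$.
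\item[(c)] If $k$ is harvesting, $v\le0$ and $\varsigma\xi\le-\frac12$, then the bound in (a) improves by $\Omega(\Lambda^2\rho^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The search line.} By Lemma~\ref{lem:active}, the minibatch gradient is $\nabla h_k(x)+\nabla S(x)$. Write it as $-G\rho d+z$, where
\begin{align*}
d&=\nabla c_k+\frac{(r_k)_+}{4\rho}\nabla u_k,&z&=\nabla\ell_k+\nabla S+\tfrac14(r_k)_+\nabla r_k&&\text{if $k$ is tracking},\\
d&=\nabla c_k+\omega\nabla r_k,&z&=\nabla\ell_k+\nabla S&&\text{if $k$ is harvesting}.
\end{align*}
Everything here is evaluated at $x$, and $\nabla c_k$ and $\nabla u_k$ are coordinate vectors. By (S1), (S2) and \eqref{eq:noise}, the vector $z$ vanishes in all the coordinates listed in (A1). Its entries have size at most $2\rho_j$ in the clock $c_j$, at most $2W\rho_j$ in the tracker $u_j$, and at most $0.4\Lambda^82^{a'}$ in $w_{a'}$. Hence $\norm z=O(\sqrt P\rho)$.

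Parametrize the line by $\tau=Gt$:
\begin{align*}
y(\tau)=x+\tau\rho d-\frac\tau Gz.
\end{align*}
Then $c_k=\tau\rho$ at $y(\tau)$. Let $v(\tau)$ be the value of $\varsigma w_a/\rho$ there.

If $k$ is tracking, set $\bar\tau=2$. If $k$ is harvesting, then $v(\tau)$ is affine with slope $(1+o(1))\omega$, and we let $\bar\tau$ be the least $\tau\ge2$ with $v(\tau)\ge W/8$. Because $x$ is centered, in the harvesting case
\begin{align}
\label{eq:range}
\bar\tau\le W/\omega=\Lambda^9,\qquad v\le v(\tau)\le W/4+3\omega\quad\text{for }0\le\tau\le\bar\tau.
\end{align}

\emph{Admissibility along the line.} We claim that $y(\tau)$ is admissible for $k+1$ whenever $\theta/2\le\tau\le\bar\tau$. In this range $t\le\Lambda^9/G$, so $t\mu=o(1)$. Condition (A1) holds because $d$ and $z$ vanish in the relevant coordinates, and the new clock $c_k$ satisfies (A2).

An old clock moves by the map $c\mapsto c-t(\rho_j\varphi_j'(c/\rho_j)+\gamma c)$, for some number $\gamma\in[0,2\Lambda m]$. This map is nondecreasing. It moves the lower endpoint of the interval in (A2) up and the upper endpoint down. So it preserves that interval.

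Consider a noise coordinate $w_{a'}$ in which $d$ vanishes. Its new value is $(1-t\mu')w_{a'}+O(t\Lambda^72^{a'})$. This is
\begin{align}
\label{eq:convexcomb}
\text{a convex combination of $w_{a'}$ and a number of size at most $2^{a'}W/8$.}
\end{align}
The only other case is $w_a$ in a harvesting step, which \eqref{eq:range} covers.

Trackers from earlier cycles only shrink, by (S1). In a tracking step, the new tracker equals $\tau(r_k)_+/4\le2W\rho$, and the other trackers of the cycle move by at most $\rho/G$. In a harvesting step, the trackers of the cycle move by at most $(\omega+2W/G)\bar\tau\rho\le1.5W\rho$. This proves (A3).

After a harvesting step, (A4) follows from (A3). In a tracking step,
\begin{align}
\label{eq:residual}
r_{k+1}(y(\tau))=r_k(x)-\frac\tau4r_k(x)_+-\frac\tau Gz^T\nabla r_k,\qquad|z^T\nabla r_k|\le\tfrac12\Lambda^8\rho.
\end{align}
Since $\theta/2\le\tau\le2$, this gives (A4) at the next position, and the claim follows.

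The vector $d$ does not move the old clocks. So $\ell_k$ changes along the line by at most $\sqrt{2P}\rho\,\bar\tau\norm z/G=O(\rho^2/\Lambda)$, and
\begin{align}
\label{eq:level}
\ell_{k+1}(y(\tau))=\ell_k(x)-\rho_{k+1}^2+\rho^2\varphi_k(\tau)+o(\rho^2).
\end{align}
This exceeds $\rho_{k+1}^2$. By Lemma~\ref{lem:active}, $\nabla F=\nabla h_{k+1}$ at $y(\tau)$ for all $\tau\in[\theta/2,\bar\tau]$.

\emph{The derivative along the line.} Let $\psi(\tau)=f_B(y(\tau))/\rho^2$, with minimizer $\tau_*$. The line moves neither $c_{k+1}$ nor $u_{k+1}$. At the points just considered, $\norm{\nabla\ell_{k+1}+\nabla S}=O(\sqrt P\rho)$, as for $z$. The inner product of this vector with $z/G$ is $O(P\rho^2/G)=O(\omega\rho^2)$. So for $\tau\in[\theta/2,\bar\tau]$,
\begin{align}
\label{eq:derivative}
\psi'(\tau)=\varphi_k'(\tau)+\frac{d^T\nabla S(y(\tau))}\rho+\frac1{\rho^2}\frac{\mathrm d}{\mathrm d\tau}q_{k+1}(y(\tau))+O(\omega).
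\end{align}

\emph{Tracking steps.} The second term in \eqref{eq:derivative} is $o(1)$ by (S1). If $k+1$ is tracking, the third term is $O(W^2)$ by \eqref{eq:residual}. If $k+1$ is harvesting, it is $O(\omega\Lambda^9)$ by \eqref{eq:locked} and \eqref{eq:residual}. Thus $\psi'(\tau)=\tau-1+o(1)$, and convexity gives $\tau_*\in(\frac12,\frac32)$.

The chosen $\tau\in[\theta\tau_*,\tau_*]$ therefore lies in $[\theta/2,\bar\tau]$. Centering follows from \eqref{eq:convexcomb}, the level bound from \eqref{eq:level}, and (b) from the bound on the entries of $z$.

\emph{Harvesting steps.} Now $k+1$ starts a new cycle and $r_{k+1}$ changes at rate at most $2\omega\rho$. So the third term in \eqref{eq:derivative} is $O(\omega)$. By (S1) and (S2),
\begin{align}
\label{eq:harvest}
\psi'(\tau)=\varphi_k'(\tau)+\omega\Big(\mu v(\tau)+\frac{\varsigma\zeta_a(y(\tau))}\rho+O(1)\Big).
\end{align}
Recall that $\mu W=\Lambda^8$, $|\zeta_a|\le\Lambda^7\rho$ and $\varphi_k'\le\omega\Lambda^5$. At $\tau=\frac12$ the derivative is $-\frac12+o(1)$. At $\bar\tau$ it is positive, because $\varphi_k'(\bar\tau)>0$ and $v(\bar\tau)\ge W/8$. So $\tau_*\in(\frac12,\bar\tau)$, and again the chosen $\tau$ lies in $[\theta/2,\bar\tau]$. This gives admissibility, the level bound and (b).

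The next cycle has the opposite sign. By \eqref{eq:range} and \eqref{eq:convexcomb}, centering within the same epoch therefore reduces to $v^+\ge-W/4$. This is immediate if $v\ge-W/4$. Otherwise \eqref{eq:harvest} is negative where $v(\tau)=-W/8$, so $v(\tau_*)-v\ge W/8$. Then $v^+\ge v+\theta W/8\ge-W/4$. If $k+1$ starts a new epoch, centering follows from \eqref{eq:convexcomb} and $w_{a+2}=0$.

For (c), let $\tau_1=\theta\Lambda^7/100$. Since $v\le0$, we have $\tau_1<\bar\tau$ and $\mu v(\tau_1)\le2\mu\omega\tau_1=\theta\Lambda^6/50$. By \eqref{eq:noise}, $\varsigma\zeta_a/\rho\le-\theta\Lambda^6/20$. So \eqref{eq:harvest} is negative at $\tau_1$, and the chosen $\tau$ is at least $\theta\tau_1$. Hence $\varphi_k(\tau)\ge\Lambda^{-5}(\theta\tau_1-2)-\frac12=\Omega(\Lambda^2)$, and (c) follows from \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In $x_0$, set the clocks of epoch $0$ to $1$ at tracking indices and to $30\Lambda^6$ at harvesting indices. Set all other coordinates to zero. This point is admissible and centered for $k=0$, and
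\begin{align*}
\ell_0(x_0)=T(30\Lambda-\Lambda/2-O(1))\in[16P,30P].
\end{align*}
By Lemma~\ref{lem:active}, $f(x_0)\le F(x_0)+2m\norm{x_0}^2\le31P$.

Group the cycles of each epoch into $T/2$ consecutive pairs. Call a pair \emph{favorable} if $\varsigma_k\xi\le-\frac12$ at both of its harvesting steps. Call an epoch \emph{good} if all its minibatches are tame and at least $T/1024$ of its pairs are favorable. These events depend only on the minibatches, so different epochs are independent. By \eqref{eq:pz} and the Chernoff bound, an epoch fails to be good with probability at most
\begin{align*}
3Pe^{-\Lambda}+e^{-T/4096}\le\kappa^{-10}.
\end{align*}

Suppose that epoch $a$ is good and starts at an admissible, centered point of level at least $4P\cdot4^a$. The condition on the starting point holds for $a=1$. By Lemma~\ref{lem:onestep}(a), each step lowers the level by at most $2\cdot4^a$, except the last, which lowers it by at most $5\cdot4^a$. The level therefore stays above $P\cdot4^a$, and the lemma applies throughout the epoch.

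In every pair of cycles, at least one harvesting step starts with $v\le0$. Indeed, if the first starts with $v>0$, it ends with $v^+\ge\theta\omega/4$ by Lemma~\ref{lem:onestep}(b). The sign then flips, and the next $\Lambda$ tracking steps change $v$ by at most $\Lambda^9/G=o(\omega)$.

So Lemma~\ref{lem:onestep}(c) applies at least once in each favorable pair. At the end of the epoch,
\begin{align}
\label{eq:growth}
\ell_{aP}(x_{aP})=\Omega(T\Lambda^24^a)=\Omega(\Lambda P4^a).
\end{align}
For large $\kappa$ this exceeds $4P\cdot4^{a+1}$, so the induction continues.

If epochs $1,\dots,a$ are all good, then \eqref{eq:growth} and Lemma~\ref{lem:active} give
\begin{align*}
f(x_{aP})\ge F(x_{aP})\ge31P\cdot4^a\ge4^af(x_0).
\end{align*}
This happens with probability at least $(1-\kappa^{-10})^a\ge(3/4)^a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Take $E=1$ and $J=b$. In \eqref{eq:components}, replace $R_\pm$ by the linear functions $\pm\sigma w_1$, with $\sigma=\Lambda^6\sqrt b$. The terms are still $m$-strongly convex and $L$-smooth, now for every $b$. Their mean has minimum value $0$ at the origin, and $\norm{\nabla f_i(0)}=\sigma$.

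Property (S1) still holds, and (S2) holds with $\zeta_1=\Lambda^6\xi$ and $\zeta_2=0$. So \eqref{eq:noise} holds for $a'=1$, with $\chi_1=\frac12$, and its first bound holds for $a'=2$. The analysis of the first epoch uses nothing else about $R_\pm$. Hence $f(x_P)=\Omega(\Lambda P)$ with probability at least $1-\kappa^{-10}$, while $f(x_0)\le31P$.

Finally, $\Lambda P=\Omega(\sqrt\kappa\Lambda^{-19})$ and $\sigma^2/(mb)=\Lambda^{32}$. Since $\Lambda=\lceil\log^2\kappa\rceil$, both lower bounds follow for large $\kappa$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

On finite sums of smooth, strongly convex functions, minibatch gradient descent with exact or approximately exact line search has a critical batch size of $\kappa^{3/2}$, up to logarithms. Above it, the deterministic rate survives down to a noise floor, whose worst-case size is about $\sqrt\kappa\,\sigma^2/(mb)$. Below it, no such line search has a dimension-free convergence guarantee in expectation, even under interpolation.

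Our lower bound needs a very large condition number, and its dimension grows with the horizon. The threshold in fixed dimension remains open, as does the correct power of the logarithm. The question closest to practice is whether structured losses, such as the logistic loss used in \cite{aels}, allow a much smaller threshold.

\end{document}
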